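# Student Specialization in Low-Rank Inputs: The Sharp Dependence on Width

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer ReLU student has small gradient on the data labeled by a teacher, its nodes align with the teacher's nodes inside the data subspace. For gradient at most $\epsilon$, Yang et al. (2021) bound the projected angle by $\mathcal O(K\sqrt d\,\epsilon/(r|\alpha|))$. Here $K$ counts the hidden nodes, $d$ and $r$ are the dimension and inscribed radius of the observed part of a teacher boundary, and $\alpha$ is an inner product of fan-out weights. We replace the factor $K\sqrt d$ by
$$\sqrt{d\log K}+\log K,$$
with no assumption on the signs, sizes or separation of the student weights. We also show that this factor is optimal up to a constant whenever $K$ exceeds a fixed power $d^{1+\kappa}$. The upper bound covers every symmetric convex region. On an $\ell_\infty$ ball, the perturbation set commonly used in adversarial training, it is logarithmic in both width and dimension.

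## 1 Introduction

In the teacher-student setting, a fixed network $f^*$ supplies the labels and a wider network $f$ is trained on them. A student node is *specialized* if its incoming weight is aligned with that of a teacher node. Tian (2020) proved that small gradients force specialization on full-rank data. Yang et al. (2021, Theorem 2) extended this to weights projected onto a subspace, and proposed that poor alignment along the thin directions of the data is a source of adversarial examples.

Their bound is linear in the number $K$ of hidden nodes. It therefore leaves open whether a student ten times wider needs a gradient ten times smaller, or a data region ten times larger, to specialize equally well.

In this paper we show that the cost of width is only logarithmic.

**(1)** We prove an upper bound logarithmic in $K$ for arbitrary weights (Theorem 1). It also controls the biases, and shows that the aligned nodes together carry substantial fan-out weight.

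**(2)** We construct students attaining the bound on balls, ellipsoids and cubes (Theorem 2). In particular, no width-independent bound exists.

**(3)** We derive consequences for unspecialized nodes, almost low-rank data and $\ell_\infty$ neighborhoods (Corollaries 2–4).

The main obstacle is cancellation. The nodes of a student with small error can have arbitrarily large fan-out weights, so their contributions cannot be estimated one at a time. We show that they can be grouped into clusters, each of which acts on analytic test functions as though its total weight were polynomial in $K$.

## 2 Related Works

**Teacher-student setting.** The closest results are those of Tian (2020) and Yang et al. (2021). Both find a point of a teacher boundary that is far from all other boundaries and take a second difference there. Avoiding $K$ boundaries is what makes their bounds polynomial in $K$. We keep their idea of differentiating twice across the boundary.

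Zhou, Ge and Jin (2021) use test functions to prove width-independent alignment for Gaussian inputs and nonnegative output weights. Zhou and Ge (2024) allow both signs, for near-minimizers of a regularized Gaussian loss. Theorem 2 shows that width independence fails for unrestricted students on bounded regions.

**Stability of shallow networks.** Berner, Elbrächter and Grohs (2019) prove inverse stability in a Sobolev norm under structural conditions on the weights. Shmalo (2026) bounds the coefficient of each kink by the Lipschitz constant of the network. Liu, Mao and Xu (2026) prove coefficient stability in terms of the separation between nodes. Our hypothesis controls neither input derivatives nor separation.

**Techniques.** Describing nearly colliding points by their moments is standard in super-resolution (Akinshin, Goldman and Yomdin, 2017). Chen et al. (2023) group nearby neurons along a random projection. The Fourier concentration of ridge functions behind Lemma 3 was used for depth separation by Eldan and Shamir (2016). Our lower bound uses the classical majority-amplification polynomial and Maurey's sampling argument (see Barron, 1993).

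## 3 Specialization of Wide Students in Low-Dimensional Input

### 3.1 Networks and observation

**Notation.** The teacher $f^*$ and the student $f$ are two-layer ReLU networks, possibly with output biases. They have at most $K\ge2$ hidden nodes in total. A node $i$ of either network contributes $v_i\sigma(u_i(x))$, where $\sigma(t)=\max(t,0)$, $u_i$ is affine and $v_i$ is the fan-out vector. Let $E_i=\{u_i>0\}$. For the squared loss, the gradient backpropagated to a student node $k$ is
$$g_{1,k}(x)=\mathbb 1[x\in E_k]\;v_k\cdot(f^*(x)-f(x)).$$
Following Yang et al. (2021), we assume that $\|g_1(x)\|_\infty\le\epsilon$ for all $x$ in the data region $R$, where $\epsilon>0$.

Fix an affine subspace $\mathcal U$ of dimension $d+1\ge2$, and let $p_i$ be the projection of the weight $\nabla u_i$ onto its direction space. Nodes with $p_i=0$ are constant on $\mathcal U$ and are not candidates for alignment. For the others, $\theta_{ij}\in[0,\pi/2]$ denotes the angle between the lines spanned by $p_i$ and $p_j$. We set
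$$\alpha_{ik}=\|p_i\|\,v_i\cdot v_k,$$
which is the quantity of Yang et al. when projected weights have unit length.

**Definition 1 (Window).** Let $p_j\ne0$ and $x_0\in\mathcal U\cap\partial E_j$. Let $D$ be an origin-symmetric convex body in the $d$-dimensional space $V=(\mathcal U\cap\partial E_j)-x_0$. A student node $k$ *observes $j$ through the window* $(x_0,D,\tau)$ if
$$\{x_0+y+t\,p_j/\|p_j\|:\ y\in D,\ |t|\le\tau\}\subseteq R\cap E_k .$$

Let $r$ be the inscribed radius of $D$. Let $M=\mathbb E\|G\|_D$, where $G$ is standard Gaussian in $V$ and $\|\cdot\|_D$ is the norm with unit ball $D$. Note that $M\le\sqrt d/r$. Define
$$\Lambda=\min\Big\{M,\frac{\sqrt K}{r}\Big\}\sqrt{\log K}+\frac{\log K}{r}.$$

### 3.2 A logarithmic bound

**Theorem 1 (Specialization of Projected Weights).** *There is an absolute constant $C_0$ with the following property. Suppose that $k$ observes a node $j$ through $(x_0,D,\tau)$ and that $\alpha_{jk}\neq0$. Put $\bar\epsilon=\epsilon/|\alpha_{jk}|$ and assume $\tau\ge C_0\bar\epsilon\log K$. Let $\mathcal N_j$ be the set of nodes $i\ne j$ with*
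$$\tan\theta_{ij}\le C_0\Lambda\bar\epsilon,\qquad \frac{|u_i(x_0)|}{\|p_i\|}\le C_0\bar\epsilon\log K. \tag{1}$$
*Then*
$$\sum_{i\in\mathcal N_j}|\alpha_{ik}|\ge\tfrac12|\alpha_{jk}|.$$
*In particular, if $j$ is a teacher node and no other teacher node satisfies (1), then some student node does.*

The proof is in Appendix A.5. The second quantity in (1) is the distance within $\mathcal U$ from $x_0$ to the boundary of $i$.

Some condition on the other teacher nodes is needed, because two teacher nodes can cancel on $\mathcal U$. Tian (2020) assumes teacher separation explicitly. It is implicit in Yang et al. (2021), whose Lemma 4 produces a nearby node of either network.

For a fixed window, the condition on $\tau$ holds for all small $\epsilon$. On a ball it holds whenever the angle bound is at most one.

**Corollary 1 (Balls).** *Suppose $R\cap E_k$ contains a ball of $\mathcal U$ of radius $2r$ centered on $\partial E_j$. Then some node $i\ne j$ satisfies*
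$$\tan\theta_{ij}\le C_0\Big(\sqrt{\min(d,K)\log K}+\log K\Big)\frac{\epsilon}{r|\alpha_{jk}|},$$
*provided the right side is at most $1$.*

Theorem 1 also applies when $j$ is a student node. This gives the corresponding improvement of Corollary 1 of Yang et al.

**Corollary 2 (Unspecialized Nodes).** *Let a student node $j$ satisfy $\sin\theta_{ij}\ge c_0>0$ for all $i\neq j$ with $p_i\ne0$. Suppose it is observed through $(x_0,D,\tau)$ by nodes whose fan-out vectors are the columns of an invertible matrix $Q$. Then*
$$\|p_j\|\,\|v_j\|_\infty\le C_0\,\epsilon\,\|Q^{-1}\|_1\max\{\Lambda/c_0,\ (\log K)/\tau\},$$
*where $\|\cdot\|_1$ is the largest absolute column sum.*

### 3.3 Matching lower bounds

Take inputs $(t,y)\in\mathbb R\times\mathbb R^d$, let $\mathcal U$ be the whole space, and let the teacher be the single node $f^*=\sigma(t)$, indexed by $j$. Call a student *admissible on $R$* if:

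- the two networks have at most $K$ nodes in total;
- $\|g_1\|_\infty\le\epsilon$ on $R$;
- some student node $k$ is active on all of $R$ and has $\alpha_{jk}=1$.

**Theorem 2 (Optimality).** *There are absolute constants $c_1,K_1>0$ with the following property. For every $\epsilon>0$, in each case below, there is a student admissible on $\mathbb R\times D$ all of whose nodes satisfy $\tan\theta_{ij}\ge c_1\lambda\epsilon$.*

*(a) $D$ is any symmetric convex body, $K\ge K_1$, and $\lambda=(\log K)/r$.*

*(b) $D$ is an ellipsoid, $K\ge K_1d$, and $\lambda=M\sqrt{\log(K/d)}+(\log K)/r$.*

The proof is in Appendix A.7. Together, the two theorems determine the worst-case value of $\min_{i\ne j}\tan\theta_{ij}/\bar\epsilon$ in the following cases. Here $K\ge K_1$, and the constants depend only on $\kappa>0$.

| Cross-section $D$ | Range | Sharp order |
|---|---|---|
| Ball of radius $r$ | $K\ge K_1d^{1+\kappa}$ | $(\sqrt{d\log K}+\log K)/r$ |
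| Ellipsoid | $K\ge K_1d^{1+\kappa}$ | $M\sqrt{\log K}+(\log K)/r$ |
| Cube $[-r,r]^d$ | $K\ge d$ | $(\log K)/r$ |
| Any symmetric convex body | $\log K\ge (rM)^2$ | $(\log K)/r$ |

The third row uses $M\le\sqrt{2\log(2d)}/r$. For a ball with $K_1\le K<K_1d$, applying (b) in $\lfloor K/K_1\rfloor$ coordinates gives $\lambda$ of order $\sqrt K/r$. So on balls the two bounds never differ by more than $\mathcal O(\sqrt{\log K})$.

The earlier proof only examines points within $5\bar\epsilon$ of the teacher boundary, while Theorem 1 examines points within $C_0\bar\epsilon\log K$. Some enlargement is unavoidable: on the thinner window, the linear dependence on $K$ really occurs.

**Proposition 1 (Thin Windows).** *There is an absolute $c>0$ such that, for all large $K$ and all $\epsilon>0$, some student admissible on $[-5\epsilon,5\epsilon]\times[-1,1]$ has $\tan\theta_{ij}\ge cK\epsilon$ at every node.*

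## 4 Consequences for Adversarial Training

### 4.1 In-plane and out-of-plane errors

Yang et al. model a learned weight as a teacher weight plus a small in-plane error and a larger out-of-plane error. A bound applied to each subspace separately may select a different node each time. The next statement controls all directions with a single node.

**Corollary 3 (Almost Low-Rank Data).** *In Theorem 1, let $D$ be an ellipsoid with orthonormal axes $e_l$ and semi-axes $r_l$. Then some node $i\ne j$ with $p_i\neq0$ satisfies*
$$\Big(\sum_{l=1}^d r_l^2\,\frac{(e_l\cdot p_i)^2}{\|p_i\|^2}\Big)^{1/2}\le C_0\big(\sqrt{d\log K}+\log K\big)\bar\epsilon .$$

Since $e_l\cdot p_j=0$, this bounds the error along each axis in inverse proportion to the extent of the data along that axis.

### 4.2 How much augmentation is enough?

Adversarial training against the teacher aims to fit it on a neighborhood of each sample. If this succeeds on one observed $\ell_\infty$ neighborhood centered on a teacher boundary, alignment follows in the whole input space.

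**Corollary 4 ($\ell_\infty$ Neighborhoods).** *Let $\mathcal U$ be the whole input space. Suppose $R\cap E_k$ contains an $\ell_\infty$ ball of radius $\rho$ centered on $\partial E_j$. For an absolute constant $C$, some node $i\ne j$ satisfies*
$$\tan\theta_{ij}\le C\,\frac{\epsilon\log(Kd)}{\rho\,|\alpha_{jk}|},$$
*provided the right side is at most $1$.*

A radius of order $\bar\epsilon\log(Kd)$ therefore suffices for a nontrivial guarantee. The earlier bound requires a radius of order $\bar\epsilon K\sqrt d$.

## 5 Conclusion and Future Work

Under the pointwise gradient condition, the worst-case specialization error of a two-layer ReLU student grows logarithmically with its width. We have determined the rate up to constants for wide students on balls, ellipsoids and cubes. On balls with $K\le d^{1+o(1)}$, a gap of at most $\sqrt{\log K}$ remains. Our results do not address finite samples or the training dynamics that produce small gradients.

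## A Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $G$ is a standard Gaussian vector. We use four standard facts.

- **Gaussian concentration.** If $F$ is $1$-Lipschitz, then $\mathbb P(F(G)>\mathbb EF(G)+\sqrt{2x})\le e^{-x}$. The expected maximum of $N$ copies of $F(G)$ is at most $\mathbb EF(G)+\sqrt{2\log N}$.
- **Chebyshev's growth bound.** A real polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|s|)^n$ at every real $s$ with $|s|\ge1$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $\varepsilon_i$ be independent uniform signs. For i.i.d. $X_i$,
$$\mathbb E\sup_\varphi\Big|\sum_i(\varphi(X_i)-\mathbb E\varphi(X_i))\Big|\le2\,\mathbb E\sup_\varphi\Big|\sum_i\varepsilon_i\varphi(X_i)\Big|.$$
For bounded $T\subset\mathbb R^N$, $\ \mathbb E\sup_{x\in T}|\sum_i\varepsilon_i\sigma(x_i)|\le2\,\mathbb E\sup_{x\in T}|\sum_i\varepsilon_ix_i|$.
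- **Weighted chi-square tails** (Laurent and Massart, 2000, Lemma 1). For $\omega_l\ge0$ not all zero, $\mathbb P(\sum_l\omega_l(G_l^2-1)\le-2\|\omega\|\sqrt x)\le e^{-x}$.

### A.1 Lemma 1

**Lemma 1 (Avoiding Slabs).** *Given $\rho>0$ and at most $N$ affine functions $\beta_l+q_l\cdot\xi$ on $\mathbb R^m$, there is $\xi$ with $\|\xi\|\le\rho$ and $|\beta_l+q_l\cdot\xi|\ge\rho\|q_l\|/(2Nm)$ for all $l$.*

*Proof.* Draw $\xi$ uniformly from $[-\rho/\sqrt m,\rho/\sqrt m]^m$. If $q_l\neq0$, one of its coordinates has size at least $\|q_l\|/\sqrt m$. Given the other coordinates of $\xi$, the $l$-th inequality fails on an interval of length at most $\rho/(N\sqrt m)$, hence with probability at most $1/(2N)$. A union bound finishes the proof. ∎

### A.2 Lemma 2

In A.2–A.4, $K$ exceeds a large absolute constant $K_0$, and
$$1\le m\le K,\qquad L=500\log K,\qquad\delta=K^{-18}.$$
We fix a symmetric convex body $\Omega\subset\mathbb R^m$ with
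$$\{\|y\|\le1\}\subseteq\Omega\subseteq\{\|y\|\le K/2\},\qquad\mathbb P(G\notin\Omega)\le2e^{-L}. \tag{2}$$
We also fix a network with at most $K$ nodes,
$$H(t,y)=\sum_i\gamma_i\,\sigma(t-\ell_i(y))+\text{affine},\qquad \ell_i(y)=z_i\cdot(y,1),\quad z_i=(a_i,b_i)\in\mathbb R^m\times\mathbb R,$$
such that
$$\|a_i\|\le K^5,\qquad |H|\le\eta\ \text{ on }[-3L,3L]\times2\Omega. \tag{3}$$
The coefficients $\gamma_i$ are arbitrary real numbers. For $y\in2\Omega$ and any smooth $\phi:\mathbb R\to\mathbb C$ supported in $[-3L,3L]$, integrating by parts twice gives
$$\Big|\sum_i\gamma_i\phi(\ell_i(y))\Big|=\Big|\int H(t,y)\phi''(t)\,dt\Big|\le\eta\|\phi''\|_{L^1}. \tag{4}$$

Join $i$ and $i'$ when $\|z_i-z_{i'}\|\le\delta$, and call the connected components *clusters*. Choose one member of each cluster $S$ and denote its data by $z_S=(a_S,b_S)$ and $\ell_S$. For $i\in S$ we have $\|z_i-z_S\|\le K\delta$, and therefore
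$$|\ell_i(y)-\ell_S(y)|\le K^{-16}\quad\text{whenever }\|(y,1)\|\le K. \tag{5}$$
A cluster is *visible* if $|\ell_S(y)|\le2L$ for some $y\in\Omega$.

**Lemma 2 (Effective Weight of a Cluster).** *For every visible cluster $S$ and every entire function $\Phi$ on $\mathbb C^{m+1}$,*
$$\Big|\sum_{i\in S}\gamma_i\Phi(z_i)\Big|\le\eta K^{30}\sup_{\zeta\in\mathbb C^{m+1},\ \|\zeta\|\le1/K}|\Phi(z_S+\zeta)|.$$

*Proof.* **Step 1: isolating the cluster.** Choose $y_1\in\Omega$ with $|\ell_S(y_1)|\le2L$. Apply Lemma 1 with $\rho=K^{-5}$ to the functions $\xi\mapsto(\ell_i-\ell_{i'})(y_1+\xi)$ for $i\in S$, $i'\notin S$. There are at most $K^2/4$ of them. We obtain $y_0$ with $\|y_0-y_1\|\le K^{-5}$ and
$$|\ell_i(y_0)-\ell_{i'}(y_0)|\ge2K^{-8}\|a_i-a_{i'}\|.$$

Let $\|y-y_0\|\le K^{-8}$. Then $y\in2\Omega$, $\|y\|\le K/2+1$ and $|\ell_S(y)|\le2L+2$. Writing $\Delta=|\ell_i(y)-\ell_{i'}(y)|$, we have
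$$\|a_i-a_{i'}\|\le K^8\Delta,\qquad |b_i-b_{i'}|\le\Delta+\|y\|K^8\Delta.$$
Thus $\delta<\|z_i-z_{i'}\|\le K^9\Delta$, which gives
$$|\ell_i(y)-\ell_{i'}(y)|>h:=K^{-27}\qquad(i\in S,\ i'\notin S).$$

**Step 2: moments in these directions.** For such a $y$, let $\chi$ be the indicator of the $h/2$-neighborhood of $\{\ell_i(y):i\in S\}$, convolved with a standard mollifier of radius $h/2$. Then $\chi(\ell_i(y))$ is $1$ for $i\in S$ and $0$ otherwise. Moreover, $|\chi^{(l)}|\le Ch^{-l}$ for $l\le2$.

The support of $\chi$ has measure at most $2Kh$. By (5), it lies within distance $w:=2K^{-16}$ of $\ell_S(y)$, hence in $[-3L,3L]$. For an integer $n\ge0$, the function $\phi(t)=\chi(t)(t-\ell_S(y))^n$ therefore satisfies
$$\|\phi''\|_{L^1}\le2Kh\cdot C(n+1)^2w^nh^{-2}\le K^{29}(4w)^n,$$
where we used $h\le w$ and $(n+1)^2\le4^n$.

Define the homogeneous polynomial
$$P_n(v)=\sum_{i\in S}\gamma_i\big(v\cdot(z_i-z_S)\big)^n,\qquad v\in\mathbb R^{m+1}.$$
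By (4), $|P_n(y,1)|\le\eta K^{29}(8K^{-16})^n$ whenever $\|y-y_0\|\le K^{-8}$.

**Step 3: all moments.** Let $v_0=(y_0,1)$. Every $v$ with $\|v-v_0\|\le K^{-10}$ can be written as $\lambda(y,1)$ with $\frac12\le\lambda\le2$ and
$$\|y-y_0\|\le2K^{-10}(1+\|y_0\|)\le K^{-8}.$$
So $|P_n|\le\eta K^{29}(16K^{-16})^n$ on this small ball. The unit ball lies within distance $K$ of $v_0$. Chebyshev's bound along lines through $v_0$ costs a factor $(2K^{11})^n$, and gives
$$\sup_{\|v\|\le1}|P_n(v)|\le\eta K^{29}(32K^{-5})^n .$$

Now use the polarization identity
$$x_1\cdots x_n=\frac1{n!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_n\Big(\sum_l\varepsilon_lx_l\Big)^n\Big].$$
A signed sum of $n$ coordinate vectors has norm at most $n$, and $n^n/n!\le e^n$. Hence, for every multi-index $\nu$ with $|\nu|=n$,
$$\Big|\sum_{i\in S}\gamma_i(z_i-z_S)^\nu\Big|\le\eta K^{29}(32eK^{-5})^n\le\eta K^{29}K^{-4n}.$$

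**Step 4: summing the Taylor series.** Let $\Phi_*$ be the supremum in the statement. The polydisc of radius $K^{-2}$ lies in the ball of radius $1/K$. By Cauchy's estimates, the $\nu$-th Taylor coefficient of $\Phi$ at $z_S$ has modulus at most $\Phi_*K^{2|\nu|}$. Therefore
$$\Big|\sum_{i\in S}\gamma_i\Phi(z_i)\Big|\le\eta K^{29}\Phi_*\sum_\nu K^{-2|\nu|}=\frac{\eta K^{29}\Phi_*}{(1-K^{-2})^{m+1}}\le\eta K^{30}\Phi_*. \qquad∎$$

### A.3 Lemma 3

Let $\Xi_0$ have a fixed smooth probability density supported in $[1,2]$. Let $\Xi$ be the sum of $\Xi_0$ and an independent $N(0,1/L)$ variable. Define the entire function
$$\psi(t)=\mathbb Ee^{\mathrm i\Xi t}=e^{-t^2/(2L)}\,\mathbb Ee^{\mathrm i\Xi_0t}.$$
The last factor is a fixed Schwartz function. The Gaussian factor and its first two derivatives are bounded on $\mathbb R$ uniformly in $L$. Hence $\|\psi''\|_{L^1}\le C$. For real $t,s$ we also have
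$$|\psi(t+\mathrm is)|\le e^{2|s|+s^2/(2L)}e^{-t^2/(2L)},\qquad|\psi'(t)|\le(2+|t|/L)\,e^{-t^2/(2L)}. \tag{6}$$

Put
$$\Psi(z)=\mathbb E\big[\psi(z\cdot(G,1))\mid G\in\Omega\big],$$
where the dot product is extended bilinearly. Since $\Omega$ is bounded, $\Psi$ is entire. It satisfies $\Psi(0)=1$ and $|\Psi|\le1$ on $\mathbb R^{m+1}$.

**Lemma 3 (Decay of the Test Function).** *Let $z=(a,b)$ be real, with $\|a\|\ge2\sqrt L$ or $|b|\ge5L$. Then $|\Psi(z+\zeta)|\le Ce^{-L/16}$ for all complex $\zeta$ with $\|\zeta\|\le1$.*

*Proof.* Write $z+\zeta=(a',b')$ and $X=a'\cdot G+b'$. The variable $\operatorname{Im}X$ is Gaussian, with mean in $[-1,1]$ and variance at most $1$. Thus $e^{2|\operatorname{Im}X|+(\operatorname{Im}X)^2/(2L)}$ has second moment at most $C$. By (2), (6) and Cauchy–Schwarz,
$$\mathbb E\big[|\psi(X)|\,\mathbb 1[G\notin\Omega]\big]\le Ce^{-L/2}.$$
Since $\mathbb P(G\in\Omega)\ge\frac12$, it suffices to bound $|\mathbb E\psi(X)|$.

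**Case 1: $\|a\|\ge2\sqrt L$.** Here $\operatorname{Re}(a'\cdot a')\ge(2\sqrt L-1)^2-1\ge L$. Take $\Xi$ independent of $G$. Fubini's theorem applies because $\mathbb E|e^{\mathrm i\Xi X}|\le\mathbb Ee^{|\Xi|+\Xi^2/2}<\infty$. It gives
$$|\mathbb E\psi(X)|=\big|\mathbb Ee^{\mathrm i\Xi b'-\Xi^2(a'\cdot a')/2}\big|\le\mathbb Ee^{|\Xi|-L\Xi^2/2}\le e\,\mathbb Ee^{-L\Xi^2/4}.$$
Since $\mathbb P(\Xi<\frac12)\le e^{-L/8}$, the last expectation is at most $e^{-L/16}+e^{-L/8}$.

**Case 2: $\|a\|<2\sqrt L$ and $|b|\ge5L$.** The Gaussian variable $\operatorname{Re}X$ has mean of size at least $4L$ and variance at most $9L$. So $\mathbb P(|\operatorname{Re}X|<L)\le e^{-L/2}$. By (6) and Cauchy–Schwarz,
$$\mathbb E|\psi(X)|\le C\big(\mathbb Ee^{-(\operatorname{Re}X)^2/L}\big)^{1/2}\le Ce^{-L/4}. \qquad∎$$

### A.4 Lemma 4

**Lemma 4 (Local Independence at Logarithmic Scale).** *Suppose $z_j=0$, and let $\mathcal N=\{i\ne j:\|a_i\|\le3\sqrt L,\ |b_i|\le6L\}$. For an absolute constant $C_1$,*
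$$|\gamma_j|\le C_1\eta+\sum_{i\in\mathcal N}|\gamma_i|.$$

*Proof.* To use $\psi$ in (4), we cut it off without splitting any cluster. Fix $y\in\Omega$. The at most $K$ numbers $|\ell_S(y)|$ all miss some open interval $I\subset[L,2L]$ of length $3/K$. Let $\chi$ be a smooth even function that equals $1$ when $|t|$ is below the middle third of $I$ and $0$ when $|t|$ is above it, with $|\chi^{(l)}|\le CK^l$ for $l\le2$. By (5),
$$\chi(\ell_i(y))=\chi(\ell_S(y))\in\{0,1\}\qquad(i\in S).$$

By (6), $\|(\chi\psi)''\|_{L^1}\le C+CKe^{-L/2}\le C$. So (4) gives
$$\Big|\sum_{S:\ \chi(\ell_S(y))=1}\ \sum_{i\in S}\gamma_i\psi(\ell_i(y))\Big|\le C\eta.$$
Every cluster in this sum is visible.

Any other visible cluster has $|\ell_S(y)|\ge L$. Apply Lemma 2 to it with $\Phi(z)=\psi(z\cdot(y,1))$. We have $|\zeta\cdot(y,1)|\le1$ when $\|\zeta\|\le1/K$, so (6) bounds its contribution by $C\eta K^{30}e^{-L/2}$. There are at most $K$ such clusters. Hence
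$$\Big|\sum_{S\text{ visible}}\ \sum_{i\in S}\gamma_i\psi(\ell_i(y))\Big|\le C\eta.$$

The index set no longer depends on $y$. Averaging over $y=G$, conditioned on $G\in\Omega$, yields
$$\Big|\sum_{S\text{ visible}}\ \sum_{i\in S}\gamma_i\Psi(z_i)\Big|\le C\eta.$$

By Lemmas 2 and 3, the visible clusters with $\|a_S\|\ge2\sqrt L$ or $|b_S|\ge5L$ contribute at most $C\eta K^{31}e^{-L/16}\le C\eta$ in total. The remaining visible clusters are contained in $\mathcal N\cup\{j\}$. They include the cluster of $j$, because $z_j=0$. The claim now follows from $\Psi(z_j)=1$ and $|\Psi(z_i)|\le1$. ∎

### A.5 Theorem 1

*Proof.* Replacing $K$ by $\max(K,K_0)$ only affects $C_0$, so assume $K\ge K_0$.

**Reducing the dimension.** Put $\hat p=p_j/\|p_j\|$ and write $p_i=\beta_i\hat p+q_i$ with $q_i\in V$. Choose a subspace $V'\subseteq V$ of dimension $m\in[1,K]$ containing all $q_i$, and identify it isometrically with $\mathbb R^m$. For $G$ standard Gaussian in $V'$, Jensen's inequality and $\|y\|_D\le\|y\|/r$ give $\mathbb E\|G\|_D\le\min\{M,\sqrt K/r\}$. Set
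$$\mu=\min\{M,\sqrt K/r\}+\sqrt{2L}/r,\qquad\Omega=\{y\in V':\|y\|_D\le\mu,\ \|y\|\le K/2\}.$$
Since $\mu r\ge1$, the set $\Omega$ contains the unit ball. Gaussian concentration for the two norms gives the probability bound in (2). Also $\mu\sqrt L\le C\Lambda$.

**Rescaling.** Let $s=4C_1\bar\epsilon$ and $x(t,y)=x_0+st\hat p+y/(3\mu)$. For $C_0$ large enough, $\tau\ge3Ls$. Then $x(t,y)$ lies in the window whenever $|t|\le3L$ and $y\in3\Omega$. With $\hat q_i=q_i/(3\mu s)$,
$$u_i(x(t,y))=s\big(\beta_it+\hat q_i\cdot y+u_i(x_0)/s\big).$$

**Removing steep nodes.** By Lemma 1, there is $\xi\in V'$ with $\|\xi\|\le K^{-2}$ such that
$$\beta_i':=\beta_i+\hat q_i\cdot\xi\quad\text{satisfies}\quad|\beta_i'|\ge\|\hat q_i\|/(2K^4)\quad\text{for all }i.$$
In particular, $\beta'_i\neq0$ whenever $p_i\ne0$. Define
$$H(t,y)=\frac{v_k\cdot(f^*-f)\big(x(t,y+t\xi)\big)}{s|\alpha_{jk}|}.$$
If $|t|\le3L$ and $y\in2\Omega$, then $y+t\xi\in3\Omega$. So the gradient condition gives $|H|\le\eta:=1/(4C_1)$ there.

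By positive homogeneity and $\sigma(-t)=\sigma(t)-t$, the function $H$ has the form of A.2. Its nodes are those with $p_i\neq0$, and
$$z_i=-\frac{(\hat q_i,\ u_i(x_0)/s)}{\beta_i'},\qquad|\gamma_i|=\frac{|\beta_i'|\,|v_i\cdot v_k|}{|\alpha_{jk}|}.$$
Thus (3) holds, $z_j=0$ and $|\gamma_j|=1$. Lemma 4 gives $\sum_{i\in\mathcal N}|\gamma_i|\ge3/4$.

**Returning to the original weights.** For $i\in\mathcal N$ we have $\|\hat q_i\|\le3\sqrt L|\beta_i'|$, so
$$|\beta_i'-\beta_i|\le3\sqrt LK^{-2}|\beta_i'|\le|\beta_i'|/3.$$
Hence $|\beta_i'|\le\frac32|\beta_i|\le\frac32\|p_i\|$. It follows that
$$\tan\theta_{ij}=\frac{\|q_i\|}{|\beta_i|}\le14\mu s\sqrt L,\qquad\frac{|u_i(x_0)|}{\|p_i\|}\le9Ls,\qquad|\gamma_i|\le\frac32\,\frac{|\alpha_{ik}|}{|\alpha_{jk}|}.$$
For $C_0$ large enough, the first two bounds give $\mathcal N\subseteq\mathcal N_j$. Summing the third over $\mathcal N$ completes the proof. ∎

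### A.6 Lemma 5

**Lemma 5 (Imitating a Node with Distant Nodes).** *Let $K\ge K_1m$ with $K_1$ a large absolute constant, and put $n=\lfloor\frac1{10}\log(K/m)\rfloor$. Let $X$ be either the constant $1/4$ (with $m=1$) or an $N(0,I_m/16)$ vector. There is a random network*
$$F(t,y)=\sum_ic_i\,\sigma(t+W_i\cdot y+B_i)$$
*with at most $K-3$ nodes and $|c_i|\le1$, in which each $W_i$ is a sum of $l_i\in[n,2n]$ independent copies of $X$, such that*
$$\mathbb E\sup_{t\in\mathbb R,\ \|y\|\le1}|F(t,y)-\sigma(t)|\le C_2$$
*for an absolute constant $C_2$.*

*Proof.* **Smoothing.** Let $B$ have density proportional to $(\sin(b/6)/b)^6$. Then $\mathbb EB^4<\infty$, and the characteristic function of $B$ is supported in $[-1,1]$. Put $\bar\sigma(t)=\mathbb E\sigma(t+B)$. We have $|\bar\sigma-\sigma|\le\mathbb E|B|$ and $0\le\bar\sigma'\le1$, and $\bar\sigma''$ is the density of $B$. Fourier inversion then shows that $\|\bar\sigma^{(l)}\|_\infty\le1$ for all $l\ge1$.

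**Extrapolation.** Fix $\|y\|\le1$ and define $(T\varphi)(t)=\mathbb E\varphi(t+X\cdot y)$. The function $(I-T)^l\bar\sigma$ is the expectation of an $l$-fold finite difference with independent steps. Since $\mathbb E|X\cdot y|\le1/4$,
$$\|(I-T)^l\bar\sigma\|_\infty\le4^{-l}\qquad(l\ge1).$$

Consider the polynomial
$$\Pi(u)=\sum_{l=n}^{2n}\binom{2n}{l}u^l(1-u)^{2n-l}=\sum_{l=n}^{2n}\pi_lu^l.$$
Its coefficients satisfy $\sum_l|\pi_l|\le9^n$. By the binomial theorem, and because $T$ contracts the sup norm,
$$\|\bar\sigma-\Pi(T)\bar\sigma\|_\infty\le\sum_{l<n}\binom{2n}{l}4^{-(2n-l)}\le\frac14.$$
Write $W^{(l)}$ for a sum of $l$ independent copies of $X$, independent of $B$. We have shown that
$$\Big|\sigma(t)-\sum_{l=n}^{2n}\pi_l\,\mathbb E\sigma(t+W^{(l)}\cdot y+B)\Big|\le C\qquad(t\in\mathbb R,\ \|y\|\le1). \tag{7}$$

**Sampling.** Let $N=\lfloor(K-3)/(n+1)\rfloor$. For $K_1$ large, $N\ge K/(4n)\ge\max(m,9^n)$. Form $F$ by replacing each expectation in (7) with an average of $N$ independent samples. This uses at most $K-3$ nodes, with coefficients $\pi_l/N$ of size at most $1$.

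Fix $l$. Let $Z_l$ be the supremum, over $t\in\mathbb R$ and $\|y\|\le1$, of the absolute difference between the $l$-th average and its expectation. Subtracting $\sigma(t)$ from every summand does not change this difference. Symmetrization gives
$$\mathbb EZ_l\le\frac2N\,\mathbb E\sup_{t,y}\Big|\sum_{i=1}^N\varepsilon_i\big(\sigma(t+W_i\cdot y+B_i)-\sigma(t)\big)\Big|.$$

Condition on these $N$ samples and let $J=\max_i(\|W_i\|+|B_i|)$. The summands are constant in $t$ on $t\ge J$ and on $t\le-J$, so we may restrict to $|t|\le J$. The terms $\sigma(t)$ contribute at most $J\sqrt N$. By contraction, the other terms contribute at most
$$2\,\mathbb E_\varepsilon\Big(J\Big|\sum_i\varepsilon_i\Big|+\Big\|\sum_i\varepsilon_iW_i\Big\|+\Big|\sum_i\varepsilon_iB_i\Big|\Big)\le6J\sqrt N.$$

The fourth moment of $B$ and the Gaussian maximal bound give $\mathbb EJ\le Cn(\sqrt m+N^{1/4})$. Thus $\mathbb EZ_l\le Cn(m/N)^{1/4}$. Finally, $9^n\le(K/m)^{0.22}$, so
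$$\sum_l|\pi_l|\,\mathbb EZ_l\le Cn^{5/4}(K/m)^{-0.03}\le C.$$
Together with (7), this proves the lemma. ∎

### A.7 Theorem 2

*Proof.* Suppose a linear map $A$ sends $D$ into the unit ball of $\mathbb R^m$. By Markov's inequality, the network of Lemma 5 has uniform error at most $2C_2$ with probability at least $1/2$. On that event, put $s=\epsilon/(2C_2)$ and
$$f(t,y)=sF(t/s,Ay)=\sum_ic_i\,\sigma\big(t+s(A^\top W_i)\cdot y+sB_i\big).$$
Then $|f-f^*|\le\epsilon$ on $\mathbb R\times D$, and $\tan\theta_{ij}=s\|A^\top W_i\|$.

Add two nodes with fan-out weights $1$ and $-1$ and common pre-activation $y_1+b$, where $b$ is large enough to make it positive on $D$. These nodes cancel, and both are at angle $\pi/2$ from the teacher. The first is an observer with $\alpha_{jk}=1$. All fan-out weights have size at most $1$, so the student is admissible.

**(a)** Take a supporting hyperplane of $D$ at a boundary point of norm $r$. It is tangent to the inscribed ball, so its unit normal $e$ satisfies $|e\cdot y|\le r$ on $D$. Use $m=1$, $Ay=e\cdot y/r$ and $X=1/4$. Then $\|A^\top W_i\|\ge n/(4r)$, and $n$ is of order $\log K$.

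**(b)** Let $r_1,\dots,r_d$ be the semi-axes, and put $\Sigma=\sum_lr_l^{-2}\ge M^2$. If $\Sigma r^2<32\log K$, then $M\sqrt{\log K}\le6(\log K)/r$, and (a) suffices.

Otherwise, work in the coordinates of the axes. Use $m=d$, $A=\operatorname{diag}(1/r_l)$ and Gaussian $X$. Then $\|A^\top W_i\|^2$ is distributed as $\frac{l_i}{16}\sum_lr_l^{-2}G_l^2$. Since $\sum_lr_l^{-4}\le\Sigma/r^2$, the chi-square bound with $x=\Sigma r^2/16$ gives
$$\mathbb P\big(\|A^\top W_i\|^2\le n\Sigma/32\big)\le e^{-\Sigma r^2/16}\le K^{-2}.$$
With probability at least $\frac12-\frac1K>0$, the error bound holds and every $i$ satisfies $\|A^\top W_i\|\ge M\sqrt{n/32}$. Here $n$ is of order $\log(K/d)$. The better of this student and the one from (a) proves (b). ∎

### A.8 Proposition 1

*Proof.* The quadratic $q(t)=t^2/10+t/2+5/16$ is within $5/16$ of $\sigma$ on $[-5,5]$. Its third differences vanish, so for every integer $a\ge1$,
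$$q(t)=3q(t+ay)-3q(t+2ay)+q(t+3ay).$$
Let $J=3a+5$. On $[-J,J]$, the piecewise linear interpolant of $q$ at the integers is
$$\hat q(t)=\tfrac5{16}+\tfrac35\sigma(t)-\tfrac25\sigma(-t)+\tfrac15\sum_{l=1}^{J-1}\big(\sigma(t-l)+\sigma(-t-l)\big),$$
and its error is at most $1/40$.

Substitute $\hat q$ for $q$ on the right side of the identity, realizing each factor $3$ by three copies. This gives a network $F$ with $14J$ nodes and fan-out weights of size at most $1$. On $[-5,5]\times[-1,1]$ it satisfies $|F-\sigma(t)|\le\frac5{16}+\frac7{40}<1$.

Take $f(t,y)=\epsilon F(t/\epsilon,y)$ and add the two canceling nodes of A.7. Every student node has $\tan\theta_{ij}\ge a\epsilon$. Choose the largest $a$ with $14(3a+5)+3\le K$. ∎

### A.9 Corollaries 1–4

*Proof of Corollary 1.* Take $D$ to be the ball of radius $r$ and $\tau=r$, so that $M\le\sqrt d/r$. If the stated bound is at most $1$, then $\tau\ge C_0\bar\epsilon\log K$, and Theorem 1 applies. ∎

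*Proof of Corollary 2.* Consider an observer $k$ with $\alpha_{jk}\ne0$. Either $\tau<C_0\bar\epsilon\log K$, or Theorem 1 gives $c_0\le C_0\Lambda\bar\epsilon$. In both cases,
$$|\alpha_{jk}|\le C_0\epsilon\max\{\Lambda/c_0,(\log K)/\tau\}.$$
This also holds when $\alpha_{jk}=0$, so it bounds $\|p_j\|\,\|Q^\top v_j\|_\infty$. Finally, $\|v_j\|_\infty\le\|Q^{-1}\|_1\|Q^\top v_j\|_\infty$. ∎

*Proof of Corollary 3.* Parametrize $\mathcal U$ by $x=x_0+t\hat p+\sum_lr_ly_le_l$, where $\hat p=p_j/\|p_j\|$. In the coordinates $(t,y)$, the cross-section is the unit ball, while $\tau$ and $\alpha_{jk}$ are unchanged. The weight of node $i$ becomes $(\hat p\cdot p_i,\ (r_l\,e_l\cdot p_i)_l)$. Apply Theorem 1 in these coordinates and use $|\hat p\cdot p_i|\le\|p_i\|$. ∎

*Proof of Corollary 4.* Take $D=\{y\in V:\|y\|_\infty\le\rho/2\}$ and $\tau=\rho/2$. Then $r\ge\rho/2$. Each coordinate of a standard Gaussian in $V$ has variance at most $1$, so $M\le(2/\rho)\sqrt{2\log(2d+2)}$. Hence $\Lambda\le C\log(Kd)/\rho$. If the constant in the corollary is large enough, its hypothesis implies the condition on $\tau$, and Theorem 1 applies. ∎
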